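# THE COST OF GLOBALLY SOLVING MULTIPLICATIVE PROBLEMS UNDER THE STRONG EXPONENTIAL TIME HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the deterministic time needed to minimize, up to a factor $e^{\epsilon}$, a product of powers of $p$ positive affine functions over a rational polytope. Suppose first that $\epsilon$ is fixed, the positive exponents sum to one, and their factors vary by at most a fixed ratio $r$. Under the Strong Exponential Time Hypothesis (SETH), we determine within a factor $e$ the best base $B$ in a running time of $B^p$ times a polynomial in the input length. For small $\epsilon$ it lies between $0.103\ln r/\sqrt\epsilon$ and $0.172\ln r/\sqrt\epsilon$. Under the weaker Exponential Time Hypothesis, $B>1$ exactly when $\epsilon$ is below the error of a single chord of the logarithm. The reduction uses no probabilistically checkable proofs. It decodes a concatenated code inside a linear program whose size is exponential in $p$ with an arbitrarily small rate. Suppose next that the exponents are fixed rationals of arbitrary signs, all factors vary by at most a fixed ratio, and $\epsilon$ is part of the input. Under SETH, the optimal exponent of $1/\epsilon$ is then exactly $\kappa/2$, where $\kappa+1$ counts the positive numbers among the exponents and the negative of their sum.

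**Key words:** *multiplicative problem, global optimization, piecewise linear relaxation, exponential time hypothesis, rate-distortion function, concatenated code*

**Mathematics Subject Classification:** *90C26, 90C60, 68Q17*

## 1 Introduction

We consider the multiplicative problem

$$(\mathrm{MP}):\ \begin{cases}\min & f(x)=\prod_{j=1}^p t_j(x)^{\gamma_j},\qquad t_j(x)=\sum_{i=1}^n c_{ji}x_i+d_j,\\ \text{s.t.} & x\in X=\{x\in\mathbb R^n\mid Ax\le b\},\end{cases}$$

where all data are rational, the exponents are nonzero, $X$ is nonempty and bounded, and every factor $t_j$ is positive on $X$. Let $l_j$ and $u_j$ be the minimum and maximum of $t_j$ on $X$, and call $u_j/l_j$ its *range*. A point $x\in X$ is *$\epsilon$-optimal* if $\ln f(x)\le\min_X\ln f+\epsilon$. The input length is denoted by $|I|$, and all algorithms are deterministic.

The main global methods for (MP) and its special cases work in the image space of the factors. They include outer approximation [17], branch-and-bound [15], and approximation schemes for fixed $p$ [11, 21]. Jiao, Wang and Shen [15] allow exponents of both signs, bound each logarithm by two linear pieces, and estimate the number of iterations by a quantity of order $\epsilon^{-p}$. Their work raises two questions. How much accuracy can be gained from additional pieces without paying exponentially in $p$? And how much of the estimate $\epsilon^{-p}$ is inherent in the problem?

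The known hardness results do not settle these questions. Matsui [20] proved NP-hardness for two factors. Bellare and Rogaway [4] proved inapproximability results for quadratic programming. For norm maximization in dimension $d$, Knauer, König and Werner [16] excluded running times of the form $F(d)\,\mathrm{poly}(1/\epsilon,|I|)$ unless FPT $=$ W[1]. Esmer et al. [8] found exact exponential bases for approximating subset problems, with lower bounds in an oracle model. We know of no earlier result that locates the base, or the exponent of $1/\epsilon$, for explicitly given instances of (MP). Such a result must cover algorithms that inspect $A$ and $b$ in any way, and so needs a complexity assumption.

Let $\omega\in[0,1]$ be the infimum of the numbers $c$ such that satisfiability of a CNF formula $\Phi$ with $\nu$ variables can be decided in time $2^{c\nu}|\Phi|^{O(1)}$. The Exponential Time Hypothesis (ETH) implies $\omega>0$, and SETH implies $\omega=1$ [14]. We use the two hypotheses only in this way.

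For rational $r>1$, let $\mathcal M(r)$ consist of the instances in which the positive exponents sum to one and their factors have range at most $r$. The first condition is a normalization, obtained by raising $f$ to a power. For fixed $\epsilon>0$, let $B(r,\epsilon)$ be the infimum of all $B\ge1$ such that $\epsilon$-optimal points for $\mathcal M(r)$ can be found in time $B^p|I|^{O(1)}$. The degree of the polynomial may depend on $r$, $\epsilon$ and $B$. Our results are as follows.

(i) Under SETH, $e^{R(\epsilon)-1}\le B(r,\epsilon)\le e^{R(\epsilon)}$ for all $r$ and $\epsilon$, where $R$ is the rate-distortion function defined in Section 2. As $\epsilon\to0$ with $r$ fixed, $e^{R(\epsilon)}\sim\ln r/\sqrt{4\pi e\epsilon}$, and the ratio of the upper to the lower bound improves to $\sqrt e+o(1)$.

(ii) Under ETH, $B(r,\epsilon)>1$ if and only if $\epsilon$ is smaller than the error $\sigma(r)$ of the chord of $\ln$ on $[1,r]$. Every fixed improvement on one chord, including that given by the two pieces of [15], therefore costs exponential time.

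(iii) Fix the exponents, and let all ranges be at most $r$. Let $\kappa+1$ be the number of positive entries of $(-\sum_j\gamma_j,\gamma_1,\dots,\gamma_p)$. Under SETH the optimal exponent of $1/\epsilon$ is exactly $\kappa/2$. For a plain product of $p$ factors it is $(p-1)/2$.

The contribution lies in the lower bounds. The upper bounds serve as a yardstick and combine known ideas: grids in the nonconvex directions [21, 25], piecewise linear approximation of concave functions [19], covering in a Bregman distance [10], and rate-distortion theory for such distances [3].

For (i) and (ii), a constant gap must be created while almost no information is wasted, which the usual probabilistically checkable proofs do not achieve. Codes have been used to create gaps in other settings [1, 18]. We use the multilevel concatenation of Blokh and Zyablov, in the list-decoding form of Guruswami and Rudra [13], and a linear relaxation of the code in the spirit of [9]. The new step is a polytope in which a nearly optimal point must contain an almost integral codeword. It combines hashing, as in [24], with disjunctive programming [2].

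Section 2 defines and compares the two rates that occur in our bounds. Section 3 gives the algorithms, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Piecewise Linear Relaxation and its Rate

Write $s(t)=\sum_j\gamma_j\ln t_j$. The tangent of $\ln$ at $v>0$ exceeds $\ln t$ by

$$\psi(t,v)=\frac tv-1-\ln\frac tv\ \ge 0 .$$

For vectors of length $N$, put $\psi_N(t,v)=\frac1N\sum_k\psi(t_k,v_k)$. Every random variable $T$ with values in $[1,r]$ satisfies

$$\mathbb E\,\psi(T,v)=\ln\mathbb ET-\mathbb E\ln T+\psi(\mathbb ET,v).\tag{2.1}$$

With $v_0=(r-1)/\ln r$, the largest gap between $\ln$ and its chord on $[1,r]$ is

$$\sigma(r)=\psi(1,v_0)=\psi(r,v_0)=\ln\frac{r-1}{\ln r}-1+\frac{\ln r}{r-1}.$$

This expression occurs in the proof of [15, Theorem 2.2], and $e^{\sigma(r)}$ is Specht's ratio [23].

Call a probability law $\mu$ on $[1,r]$ *rational* if it has finitely many atoms, all rational and with rational probabilities. For $D\ge0$ define

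$$R_\mu(D)=\inf\{I(T;V)\mid T\sim\mu,\ \mathbb E\,\psi(T,V)\le D\},$$

where $V$ takes finitely many values in $[1,r]$ and $I$ is mutual information in nats. This function is convex, nonincreasing and at most the entropy $H(\mu)$ [6]. Taking suprema over rational laws, put

$$R(\epsilon)=\sup_\mu R_\mu(\epsilon),\qquad \underline R(\epsilon)=\sup_\mu\int_0^1R_\mu(\epsilon/\theta)\,d\theta .$$

Rounding $T$ to a fine grid shows that $R$ is finite on $(0,\infty)$. Being convex, it is continuous there.

**Theorem 2.1.** *For every rational $r>1$ the following statements hold.*

(i) *$R(\epsilon)=0$ for $\epsilon\ge\sigma(r)$, and $\underline R(\epsilon)>0$ for $0<\epsilon<\sigma(r)$.*

(ii) *$R(\epsilon)-1\le\underline R(\epsilon)\le R(\epsilon)$ for all $\epsilon>0$.*

(iii) *As $\epsilon\to0$, we have $R(\epsilon)=\ln\dfrac{\ln r}{\sqrt{4\pi e\epsilon}}+o(1)$ and $\underline R(\epsilon)\ge R(\epsilon)-\frac12-o(1)$.*

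*Proof.* (i) By convexity in $t$, we have $\psi(t,v_0)\le\sigma(r)$ on $[1,r]$. The constant $V=v_0$ thus gives the first claim.

The law on $\{1,r\}$ with mean $v_0$ has $\ln\mathbb ET-\mathbb E\ln T=\sigma(r)$. If $\epsilon<\sigma(r)$, a nearby rational law $\mu$ therefore has $J:=\ln\mathbb ET-\mathbb E\ln T>\epsilon$. By (2.1) and Pinsker's inequality,

$$\mathbb E\,\psi(T,V)\ge J-\max_{[1,r]^2}\psi\cdot\sqrt{I(T;V)/2}.$$

Hence $R_\mu(D)>0$ for $D<J$, and $\underline R(\epsilon)>0$.

(ii) The upper bound follows from monotonicity. For the lower bound we bound the slope of $R_\mu$ through the optimality conditions for the law of $V$, as Rose [22] does for squared error.

Fix $\mu$ and $\lambda>0$. For a finitely supported law $q$ on $[1,r]$, let $Z_q(t)=\sum_vq(v)e^{-\lambda\psi(t,v)}$. Nonnegativity of relative entropy gives, whenever $V\sim q$,

$$I(T;V)+\lambda\,\mathbb E\,\psi(T,V)\ge-\mathbb E\ln Z_q(T).\tag{2.2}$$

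Choose $q$ to maximize $\mathbb E\ln Z_q(T)$. A maximizer exists, because the vectors $(Z_q(t))_{t\in\operatorname{supp}\mu}$ form the convex hull of a compact curve. Moving a small mass to a point $v\in[1,r]$ shows that

$$\Theta(v):=\sum_t\mu(t)\,e^{-\lambda\psi(t,v)}/Z_q(t)\le1 .$$

This extends to all $v>0$, since projecting $v$ onto $[1,r]$ does not increase $\psi(t,v)$. As $\sum_vq(v)\Theta(v)=1$, equality holds on the support of $q$. Thus $\mu(t)q(v)e^{-\lambda\psi(t,v)}/Z_q(t)$ is a joint law with marginals $\mu$ and $q$, and it gives equality in (2.2). Consequently its distortion $D_\lambda=\mathbb E\,\psi(T,V)$ minimizes $R_\mu(D)+\lambda D$.

Condition on $V=v$, and put $Y=T/v$. The inequality $\Theta(v/(1+u/\lambda))\le1$ reads

$$\mathbb E\,e^{-uY}\le(1+u/\lambda)^{-\lambda}\qquad(u>-\lambda).$$

Both sides agree at $u=0$, so $\mathbb EY=1$. The right side is the Laplace transform of a gamma variable $Y'$ with shape $\lambda$ and mean one. From $-\ln y=\int_0^\infty(e^{-uy}-e^{-u})\,du/u$ we obtain

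$$\mathbb E\,\psi(T,v)=-\mathbb E\ln Y\le-\mathbb E\ln Y'=\ln\lambda-\frac{\Gamma'(\lambda)}{\Gamma(\lambda)}\le\frac1\lambda .$$

The last step holds because $\Gamma'(\lambda)/\Gamma(\lambda)+1/\lambda=(\ln\Gamma)'(\lambda+1)\ge\ln\lambda$.

Hence $D_\lambda\le1/\lambda$, and by convexity the right derivative of $R_\mu$ at $1/\lambda$ is at least $-\lambda$. Since $\lambda$ is arbitrary, $R_\mu(D)+\ln D$ is nondecreasing. So $R_\mu(\epsilon/\theta)\ge R_\mu(\epsilon)+\ln\theta$, and integration over $\theta$ proves (ii).

(iii) Put $L=\ln r$. Let rational laws $\mu_k$ converge weakly to the law for which $\ln T$ is uniform on $[0,L]$. By (2.2) and Jensen's inequality,

$$R_{\mu_k}(D)\ge-\lambda D-\ln\max_{v\in[1,r]}\mathbb E_{\mu_k}e^{-\lambda\psi(T,v)}.$$

The expectations converge uniformly in $v$. By Stirling's formula their limit is at most

$$\frac1L\int_{\mathbb R}e^{-\lambda(e^z-1-z)}dz=\frac{e^\lambda\Gamma(\lambda)}{L\lambda^{\lambda}}\le\frac1L\sqrt{\frac{2\pi}\lambda}\,e^{1/(12\lambda)} .$$

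Taking $\lambda=1/(2D)$ gives $\liminf_kR_{\mu_k}(D)\ge\ln(L/\sqrt{4\pi eD})-D/6$. This is the required lower bound on $R$. Fatou's lemma on $\theta\in[\epsilon,1]$ gives $\underline R(\epsilon)\ge\ln(L/\sqrt{4\pi e\epsilon})-\frac12-o(1)$.

For the upper bound, take any $\mu$ and an independent centered Gaussian $Z$ of variance $w$, where $e^{w/2}-1=\epsilon(1-\epsilon)$. Then $w\sim2\epsilon$ and $\mathbb E\,\psi(T,Te^{-Z})<\epsilon$. Project $Te^{-Z}$ onto $[1,r]$ and round it finely to obtain an admissible $V$. With $h$ denoting differential entropy,

$$I(T;V)\le h(\ln T-Z)-\tfrac12\ln(2\pi ew).$$

Comparison with the density proportional to $\exp(-\operatorname{dist}(z,[0,L])/w^{1/4})$ gives $h(\ln T-Z)\le\ln(L+2w^{1/4})+w^{1/4}$, uniformly in $\mu$. This proves (iii). □

The rate $R$ controls the number of linear pieces needed for a sum of logarithms.

**Theorem 2.2.** *For all $\epsilon,\delta>0$ there are $\eta\in(0,\epsilon)$, an integer $k$, and a set $\mathcal V\subset[1,r]^k$ of at most $e^{k(R(\epsilon)+\delta)}$ rational points, such that $\min_{v\in\mathcal V}\psi_k(t,v)\le\epsilon-\eta$ for all $t\in[1,r]^k$.*

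*Proof.* Choose $\eta<\epsilon/3$ with $R(\epsilon-3\eta)\le R(\epsilon)+\delta/2$. Choose a finite rational set $G\subset[1,r]$ such that rounding either argument to $G$ changes $\psi$ by at most $\eta$.

The *type* of a word is the empirical law of its letters. We use the type covering lemma [6, Lemma 9.1]: for finite alphabets and all sufficiently large $k$, the words of length $k$ of any one type can be covered, within a given average distortion, by at most $e^{k(R'+\delta/4)}$ words. Here $R'$ is the rate-distortion function of the type at that distortion.

Apply it with both alphabets equal to $G$ and distortion $\epsilon-2\eta$. Rounding $V$ shows that $R'\le R(\epsilon-3\eta)$. There are at most $(k+1)^{|G|}$ types, so the union of the covers is small enough for large $k$. Rounding $t$ costs a further $\eta$. □

## 3 Algorithms and their Complexity Analysis

Both algorithms minimize convex functions, made of linear and logarithmic terms, over rational polytopes. A feasible point with additive error $\eta$ in such a problem can be found in time polynomial in the input length and $\log(1/\eta)$ by the ellipsoid method [12].

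### 3.1 An arbitrary number of factors

Fix $r,\epsilon,\delta$, and take $\eta,k,\mathcal V$ from Theorem 2.2. Fix also a finite rational set $G_0\subset[1,r]$ with $\min_{v\in G_0}\psi(t,v)\le\eta/2$ on $[1,r]$. An instance in $\mathcal M(r)$ is treated as follows.

**Step 0.** Order the factors so that the positive exponents are $\gamma_1\ge\dots\ge\gamma_{p_+}$. Divide each of these factors by $l_j$, so that its values lie in $[1,r]$. If $p_+<2k$, put $k_0=p_+$. Otherwise choose $k_0\in[k,2k)$ with $k\mid p_+-k_0$. Let $\mathcal W=G_0^{k_0}\times\mathcal V^{(p_+-k_0)/k}$.

**Step 1.** For every $v\in\mathcal W$, minimize over $X$, within $\eta/4$, the convex function

$$U_v(t)=\sum_{j\le p_+}\gamma_j\Big(\ln v_j+\frac{t_j}{v_j}-1\Big)+\sum_{j>p_+}\gamma_j\ln t_j,\qquad t=t(x).$$

**Step 2.** Evaluate $s$ within $\eta/8$ at each point found, and return the best point.

**Theorem 3.1.** *The algorithm returns an $\epsilon$-optimal point in time $e^{(R(\epsilon)+\delta)p_+}|I|^{O(1)}$. Hence $B(r,\epsilon)\le e^{R(\epsilon)}$.*

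*Proof.* We have $U_v(t)=s(t)+\sum_{j\le p_+}\gamma_j\psi(t_j,v_j)\ge s(t)$. Let $t^*$ be the image of an optimal point. Choose $v$ coordinatewise on the first $k_0$ coordinates, and by Theorem 2.2 on each later block of $k$ coordinates.

For such a block, $k$ times its largest exponent is at most the sum of the $k$ exponents just before it. These sums involve disjoint sets of exponents and total at most one. Hence $U_v(t^*)\le s(t^*)+\eta/2+(\epsilon-\eta)$. Steps 1 and 2 lose at most $\eta/2$ together. Finally, $|\mathcal W|\le|G_0|^{2k}e^{(R(\epsilon)+\delta)p_+}$. □

### 3.2 Fixed exponents

Now fix $\gamma_1,\dots,\gamma_p$, without normalization, and put

$$t_0\equiv1,\qquad\gamma_0=-\sum_{j=1}^p\gamma_j,\qquad \mathcal J=\{j\in\{0,\dots,p\}\mid\gamma_j>0\},\qquad\kappa=|\mathcal J|-1\ge0 .$$

For example, $\kappa=0$ for $t_1^2/t_2$, while $\kappa=1$ for $t_1/t_2^2$ and for $t_1t_2$.

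**Theorem 3.2.** *Fix the exponents and $r>1$. If all ranges are at most $r$, then for rational $\epsilon\in(0,1)$ an $\epsilon$-optimal point can be found in time $\epsilon^{-\kappa/2}(|I|+\log(1/\epsilon))^{O(1)}$.*

*Proof.* Scale the factors into $[1,r]$, and scale the exponents so that $\sum_{j\in\mathcal J}\gamma_j=1$. This changes $\epsilon$ by a constant factor. Fix $j_0\in\mathcal J$. For positive $(v_j)_{j\in\mathcal J}$ with $v_{j_0}=1$, let

$$U_v(t)=\ln\sum_{j\in\mathcal J}\frac{\gamma_jt_j}{v_j}+\sum_{j\in\mathcal J}\gamma_j\ln v_j+\sum_{j\notin\mathcal J}\gamma_j\ln t_j .$$

Put $z_j=\ln(t_j/(t_{j_0}v_j))$. Then $U_v-s=\ln\sum_{\mathcal J}\gamma_je^{z_j}-\sum_{\mathcal J}\gamma_jz_j\ge0$. If all $|z_j|\le1$, this difference is at most $\sum_{\mathcal J}\gamma_j(e^{z_j}-1-z_j)\le\max_jz_j^2$. A rational grid of $O(\epsilon^{-\kappa/2})$ points $v$ in $[1/r,r]^\kappa$ therefore gives $s\le\min_vU_v\le s+\epsilon/2$ on the image of $X$.

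Each $U_v$ is homogeneous of degree zero in $(t_0,\dots,t_p)$. The Charnes–Cooper substitution [5], which divides $(x,1)$ by $\sum_{\mathcal J}\gamma_jt_j(x)/v_j$, maps $X$ onto a polytope and makes the first term of $U_v$ vanish. What remains is convex. Solve these convex problems within $\epsilon/4$, and compare the resulting values of $s$ within $\epsilon/4$. □

## 4 Lower Bounds on the Computational Complexity

Let $\Phi$ be a CNF formula with $\nu$ variables, where $\nu$ is large. In both reductions an assignment is stored in $M$ blocks. Each block holds a symbol from a finite alphabet, and each Boolean variable is one designated bit of one block. The polytope contains a probability vector $\pi_i$ on the symbols of block $i$.

For a clause $C$, let $S_{C,i}$ be the set of symbols of block $i$ that make true some literal of $C$ stored in that block. We impose the linear constraints

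$$\sum_{i=1}^M\pi_i(S_{C,i})\ge1\qquad\text{for every clause }C.\tag{4.1}$$

**Lemma 4.1.** *If (4.1) holds and some symbols $\hat y^1,\dots,\hat y^M$ satisfy $\sum_i(1-\pi_i(\hat y^i))<1$, then $\Phi$ is satisfiable.*

*Proof.* If $\hat y^i\notin S_{C,i}$ for every $i$, the left side of (4.1) is less than one. So the assignment stored in these symbols satisfies every clause. □

Two conventions apply to both reductions. If the polytope constructed is empty, which linear programming detects, then $\Phi$ is unsatisfiable and we stop. Also, we only need to evaluate $s$ approximately at a returned point, so only polynomially many leading digits of its coordinates are used.

Sections 4.1–4.4 treat $\mathcal M(r)$, and Section 4.5 treats fixed exponents.

### 4.1 Parameters and the inner code

Fix $0<\epsilon<\sigma(r)$ and $0<\rho<\underline R(\epsilon)$. By continuity there are a rational law $\mu$ and rationals $\epsilon'>\epsilon$ and $\eta>0$ with

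$$\int_0^1R_\mu\big((\epsilon'+3\eta)/\theta\big)\,d\theta>\rho .$$

Put $m_0=|\operatorname{supp}\mu|$ and $a=\mathbb E_\mu\ln T$. Choose a finite set $G\subset[1,r]$ and a rational table $\hat\psi\ge\psi$ on $\operatorname{supp}\mu\times G$ with the following property: every $v\in[1,r]$ has a rounding $\hat v\in G$ such that $\hat\psi(t,\hat v)\le\psi(t,v)+\eta$ for all atoms $t$. Define $\hat\psi_N$ by averaging, as for $\psi_N$.

Next fix an integer $M$. None of the preceding choices depends on $M$. Put

$$D_j=(\epsilon'+3\eta)\,\frac M{M-j+1},\qquad j=1,\dots,M.$$

The average of the numbers $R_\mu(D_j)$ is an upper Riemann sum for the integral above. We can therefore fix rationals $\alpha_1\ge\dots\ge\alpha_M\ge0$ such that

$$\frac{\ln2}M\sum_j\alpha_j>\rho,\qquad\text{and}\qquad\alpha_j\ln2<R_\mu(D_j)\ \text{ whenever }\alpha_j>0.\tag{4.2}$$

All these objects are constants of the reduction.

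For an integer $N$, put

$$q=\lceil(M+3)\log_2N\rceil,\qquad Q=2^q,\qquad w_j=\lfloor N\alpha_j/q\rfloor,\qquad w=w_1 .$$

Let $N$ be the least multiple of the common denominator of the probabilities of $\mu$ for which $q\sum_jw_j\ge\nu$. Then $N=(1+o(1))\nu/\sum_j\alpha_j$. By (4.2), for large $\nu$,

$$p:=MN\le\nu\ln2/\rho.\tag{4.3}$$

Let $\mathbb F$ be the field with $Q$ elements. The alphabet of each block is $\Sigma=\mathbb F^w$, and $|\Sigma|\le2^{N\alpha_1}\le m_0^N$. Let $\mathcal T\subset[1,r]^N$ be the set of words of type $\mu$.

**Lemma 4.2.** *For $v\in[1,r]^N$ and $D>0$, the fraction of words $t\in\mathcal T$ with $\psi_N(t,v)\le D$ is at most $(N+1)^{m_0}e^{-NR_\mu(D)}$.*

*Proof.* Suppose that the set $\mathcal A$ of such words is nonempty. Choose $t\in\mathcal A$ and $K\in\{1,\dots,N\}$ uniformly and independently, and put $T=t_K$, $V=v_K$. Then $T\sim\mu$ and $\mathbb E\,\psi(T,V)\le D$. Hence

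$$\ln|\mathcal A|\le N\,H(T\mid K)\le N\,H(T\mid V)\le N\big(H(\mu)-R_\mu(D)\big).$$

Combine this with the standard bound $|\mathcal T|\ge(N+1)^{-m_0}e^{NH(\mu)}$ [6]. □

For a map $g:\Sigma\to\mathcal T$, a center $v\in G^N$ and a symbol $y\in\Sigma$, define the lists

$$\Lambda_j(v,y)=\{y'\in\Sigma\mid y'_\ell=y_\ell\text{ for all }\ell>w_j,\ \ \hat\psi_N(g(y'),v)\le D_j\}.$$

The list depends on $y$ only through its coordinates after the first $w_j$.

**Lemma 4.3.** *There is a constant $C_0$ such that, for large $N$, a map $g$ with $|\Lambda_j(v,y)|\le C_0N$ for all $j,v,y$ can be computed in time $(m_0|G|)^{O(N)}$. The constant in the exponent is absolute.*

*Proof.* Choose the words $g(y)$ independently and uniformly. The size of a list is then a sum of $Q^{w_j}\le2^{N\alpha_j}$ independent indicators. Its mean is at most one. This is trivial if $\alpha_j=0$, and otherwise follows for large $N$ from Lemma 4.2, the inequality $\hat\psi\ge\psi$, and (4.2). Thus $\mathbb E\,2^{|\Lambda|}\le e$ for each list $\Lambda$.

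There are at most $M(m_0|G|)^N$ lists. Fix the words $g(y)$ one at a time so that the conditional expectation of $\sum_\Lambda2^{|\Lambda|}$ never increases. Each conditional expectation is an explicit sum of products of rationals, so this takes the stated time. At the end, every list satisfies $2^{|\Lambda|}\le eM(m_0|G|)^N$. □

### 4.2 Construction of the instance

Store the $\nu$ Boolean variables among the bits of the first $w_i$ coordinates of block $i$, for $i=1,\dots,M$. Fix distinct points $\xi_1,\dots,\xi_M\in\mathbb F$. For $1\le\ell\le w$ put $K_\ell=|\{j\mid w_j\ge\ell\}|$, and let $\mathcal P_\ell$ be the set of polynomials over $\mathbb F$ of degree less than $K_\ell$. The intended solutions are those in which the $\ell$th coordinates of the blocks are the values $P(\xi_1),\dots,P(\xi_M)$ of some $P\in\mathcal P_\ell$.

A *local system* consists of probability vectors $\pi_1,\dots,\pi_M$ on $\Sigma$, and probability vectors $\varphi_\ell$ on $\mathcal P_\ell$ for $1\le\ell\le w$, that satisfy (4.1) and

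$$\pi_i\{y\mid y_\ell=u\}=\varphi_\ell\{P\mid P(\xi_i)=u\}\qquad\text{for all }i,\ell\text{ and all }u\in\mathbb F.\tag{4.4}$$

For $\zeta\in\mathbb F$ define the hash function $H_\zeta(y)=\sum_{\ell=1}^wy_\ell\zeta^{\ell-1}$. Two distinct symbols have the same hash for fewer than $w$ values of $\zeta$. For $z\in\mathbb F^M$, call a local system *$(\zeta,z)$-pure* if each $\pi_i$ is supported on $\{y\mid H_\zeta(y)=z_i\}$.

We require of $\pi=(\pi_1,\dots,\pi_M)$ that

$$\text{for every }\zeta,\ \ \pi\text{ is a convex combination, over }z,\text{ of the }\pi\text{-parts of }(\zeta,z)\text{-pure local systems.}\tag{4.5}$$

This is a linear system, by the usual disjunctive formulation [2]. For each pair $(\zeta,z)$, introduce a weight $\theta_{\zeta z}\ge0$ and a copy of the variables of a local system. In the constraints of that copy, replace the constant $1$ by $\theta_{\zeta z}$, and set to zero the entries that violate purity. For every $\zeta$, require that the weights sum to one and that the copies of $\pi$ sum to $\pi$.

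Let $X$ be the resulting polytope. All its variables lie in $[0,1]$. The $p=MN$ factors are the coordinates of the vectors

$$t^i=\sum_{y\in\Sigma}\pi_i(y)\,g(y)\in[1,r]^N,\qquad i=1,\dots,M,$$

and every exponent is $1/p$.

For fixed $M$, the number $Q^{M+1}$ of copies and the sizes $|\mathcal P_\ell|\le Q^M$ are polynomial in $N$. The construction, including the test for emptiness, therefore takes time $(m_0|G|)^{O(N)}|\Phi|^{O(1)}$, where $N\le\nu\ln2/(\rho M)$. Given any $\tau>0$, we can choose $M$ so that this time, and hence $|I|$, is at most

$$2^{\tau\nu}|\Phi|^{O(1)}.\tag{4.6}$$

### 4.3 Decoding a nearly optimal point

**Theorem 4.4.** *For all sufficiently large $\nu$ the following statements hold.*

(i) *If $\Phi$ is satisfiable, then $X$ contains a point with $s(t)=a$.*

(ii) *If $X$ contains a point with $s(t)\le a+\epsilon'$, then $\Phi$ is satisfiable.*

*Proof.* (i) Store a satisfying assignment, and set the unused bits to zero. This prescribes coordinate $\ell$ in exactly the blocks $1,\dots,K_\ell$. Interpolation gives a polynomial in $\mathcal P_\ell$, whose values fill coordinate $\ell$ in the other blocks. The point masses at these symbols and polynomials form a local system. For each $\zeta$ it is $(\zeta,z)$-pure for some $z$, so (4.5) holds. Every $t^i$ has type $\mu$, and thus $s(t)=a$.

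(ii) We first pass from the objective value to distortion. Apply (2.1) in each of the $p$ coordinates, with $v$ equal to the mean. Since every $g(y)$ has type $\mu$,

$$\frac1M\sum_i\mathbb E_{y\sim\pi_i}\psi_N(g(y),t^i)=s(t)-a\le\epsilon' .$$

Round $t^i$ to $v^i\in G^N$, and put $\Delta_i(y)=\hat\psi_N(g(y),v^i)\ge0$. Then

$$\frac1M\sum_i\mathbb E_{\pi_i}\Delta_i\le\epsilon'+\eta.\tag{4.7}$$

*Choice of the hash function.* Given $\zeta$, call $y$ *ambiguous in block $i$* if one of the lists $\Lambda_j(v^i,y)$, $1\le j\le M$, contains a symbol $y'\ne y$ with $H_\zeta(y')=H_\zeta(y)$. By Lemma 4.3, a fixed $y$ is ambiguous in a fixed block for at most $MC_0Nw$ values of $\zeta$. The vectors $\pi_i$ do not depend on $\zeta$. By averaging, we can fix $\zeta$ so that the sets $\mathcal A_i$ of ambiguous symbols satisfy

$$\sum_i\pi_i(\mathcal A_i)\le\beta:=M^2C_0Nw/Q.\tag{4.8}$$

For large $N$ we have $w+1\le N$. Since $Q\ge N^{M+3}$, it follows that $\beta=O(N^{-M-1})$.

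*Choice of a pure system.* The linear functional

$$\frac1M\sum_i\mathbb E_{\pi_i}\Delta_i+\frac\eta\beta\sum_i\pi_i(\mathcal A_i)$$

is at most $\epsilon'+2\eta$ by (4.7) and (4.8). By (4.5), the same bound holds for some $(\zeta,z)$-pure local system. From now on, $(\pi,\varphi)$ denotes this system, while $\Delta_i$ and $\mathcal A_i$ stay unchanged. Both terms of the functional are nonnegative, so

$$\frac1M\sum_i\mathbb E_{\pi_i}\Delta_i\le\epsilon'+2\eta,\qquad \pi_i(\mathcal A_i)\le\beta':=\frac{(\epsilon'+2\eta)\beta}\eta=O(N^{-M-1}).$$

Order the blocks as $i_1,\dots,i_M$ by increasing value of $\mathbb E_{\pi_i}\Delta_i$. The $j$th value is at most $(\epsilon'+2\eta)M/(M-j+1)$. Markov's inequality gives

$$\pi_{i_j}\{y\mid\Delta_{i_j}(y)\le D_j\}\ge\frac\eta{\epsilon'+3\eta}.\tag{4.9}$$

*Decoding block by block.* We construct symbols $\hat y^{i_1},\dots,\hat y^{i_M}$ such that

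$$E_j:=\sum_{k\le j}\big(1-\pi_{i_k}(\hat y^{i_k})\big)\le j(w+1)^{j-1}\beta'.\tag{4.10}$$

Start with $E_0=0$. Suppose that the first $j-1$ symbols have been found, and write $i=i_j$.

If $\ell>w_j$, then $K_\ell\le j-1$. Let $P_\ell\in\mathcal P_\ell$ interpolate the $\ell$th coordinates of $\hat y^{i_1},\dots,\hat y^{i_{K_\ell}}$ at the points $\xi_{i_1},\dots,\xi_{i_{K_\ell}}$. Every other polynomial in $\mathcal P_\ell$ disagrees with $P_\ell$ at one of these points. By (4.4), $\varphi_\ell(P_\ell)\ge1-E_{j-1}$. Applying (4.4) to block $i$ and summing over $\ell$, we find that the set

$$\mathcal Y=\{y\mid y_\ell=P_\ell(\xi_i)\text{ for all }\ell>w_j\}$$

satisfies $\pi_i(\mathcal Y)\ge1-wE_{j-1}$. For $j=1$ this is immediate, since $\mathcal Y=\Sigma$.

By (4.10), $wE_{j-1}\le MN^{M-1}\beta'=O(N^{-2})$, which is smaller than the constant in (4.9). Hence the support of $\pi_i$ contains a symbol $\hat y^i\in\mathcal Y$ with $\Delta_i(\hat y^i)\le D_j$.

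Let $y\ne\hat y^i$ be any other symbol of $\mathcal Y$ in that support. Then $\hat y^i\in\Lambda_j(v^i,y)$, and by purity both symbols have hash $z_i$. Thus $y$ is ambiguous in block $i$. It follows that

$$1-\pi_i(\hat y^i)\le wE_{j-1}+\beta'.$$

So $E_j\le(w+1)E_{j-1}+\beta'$, which proves (4.10).

Finally, $E_M\le MN^{M-1}\beta'<1$ for large $N$. The pure local system satisfies (4.1), so Lemma 4.1 shows that $\Phi$ is satisfiable. □

### 4.4 The base of the running time

**Theorem 4.5.** *For every rational $r>1$ and every $\epsilon>0$,*

$$\omega\,\underline R(\epsilon)\le\ln B(r,\epsilon)\le R(\epsilon).$$

*The lower bound already holds for instances whose exponents all equal $1/p$. In particular:*

(i) *Under ETH, $B(r,\epsilon)>1$ if and only if $\epsilon<\sigma(r)$.*

(ii) *Under SETH, $e^{R(\epsilon)-1}\le B(r,\epsilon)\le e^{R(\epsilon)}$. Moreover, as $\epsilon\to0$ with $r$ fixed,*

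$$\frac{1-o(1)}{2e\sqrt\pi}\le\frac{\sqrt\epsilon}{\ln r}\,B(r,\epsilon)\le\frac{1+o(1)}{2\sqrt{\pi e}} .$$

*Proof.* The upper bound is Theorem 3.1. For the lower bound we may assume $\epsilon<\sigma(r)$. Suppose that an algorithm runs in time $B^p|I|^C$, and apply it to the instance of Section 4.2.

By Theorem 4.4, the returned point has $s\le a+\epsilon$ if $\Phi$ is satisfiable, and $s>a+\epsilon'$ otherwise. Evaluating $s$ to constant precision decides which case holds. By (4.3) and (4.6), the total time is

$$2^{(\ln B/\rho+O(\tau))\nu}|\Phi|^{O(1)},$$

where the constant in $O(\tau)$ depends only on $C$. Since $\tau$ is arbitrary, $\omega\le\ln B/\rho$. Now let $\rho$ increase to $\underline R(\epsilon)$. Statements (i) and (ii) follow from Theorem 2.1. □

**Remark 4.6.** For positive exponents in $\mathcal M(r)$, the two-piece relaxation (RP) of [15] has error at most $\sigma((1+r)/2)<\sigma(r)$. Under ETH it therefore cannot be solved in time $2^{o(p)}|I|^{O(1)}$. This conflicts with its reformulation there as one linear program (LRP). As printed, (LRP) is unbounded whenever some $\gamma_j>0$, because it minimizes $\gamma_j\lambda_j$ while bounding $\lambda_j$ only from above. The relaxation (RP) itself is valid, and can be solved by enumerating the $2^p$ choices of pieces.

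**Remark 4.7.** Sections 4.1–4.3 use only that $\psi$ is continuous, nonnegative, zero on the diagonal, and satisfies (2.1). The lower bound $\omega\underline R$ thus holds for minimizing $\frac1p\sum_j\phi(t_j)$ with all $t_j\in[1,r]$, for any continuously differentiable concave $\phi$. One defines $\underline R$ from $\psi(t,v)=\phi(v)+\phi'(v)(t-v)-\phi(t)$. This includes separable concave quadratic programs.

### 4.5 The exponent of the accuracy

With a fixed number of factors, the assignment must be stored in the digits of the factors. Polytopes with exponentially many vertices along a curved surface are familiar from [7, 20]. Here the vertices must be packed almost as densely as the accuracy permits.

**Theorem 4.8.** *Fix nonzero rational exponents with $\kappa\ge1$, and a rational $r>1$. Suppose that, for all instances with these exponents and ranges at most $r$, and all rational $\epsilon\in(0,1)$, an $\epsilon$-optimal point can be found in time $\epsilon^{-c}(|I|+\log(1/\epsilon))^{O(1)}$. Then $c\ge\omega\kappa/2$. Under SETH the exponent in Theorem 3.2 is therefore optimal.*

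*Proof.* Let $g_0,\dots,g_\kappa$ be positive integers proportional to the $\gamma_j$, $j\in\mathcal J$. If $0\in\mathcal J$, let $g_0$ correspond to $\gamma_0$. Put $\bar g=\sum_jg_j$. We first build an instance for the function $S(y)=\sum_{j=0}^\kappa g_j\ln y_j$.

Fix a rational $\theta\in(0,1/192]$ with $((1+\theta)/(1-\theta))^2\le r$, and fix a power of two $Q\ge2$. The symbols are now the vectors $d\in\{0,\dots,Q-1\}^\kappa$, and the assignment is stored in $M=\lceil\nu/(\kappa\log_2Q)\rceil$ blocks. Define

$$m_0(d)=-\sum_{j=1}^\kappa g_jd_j,\qquad m_j(d)=g_0d_j\quad(1\le j\le\kappa).$$

The map $d\mapsto m(d)$ is injective, $|m_j(d)|\le\bar gQ$, and $\sum_{j=0}^\kappa g_jm_j(d)=0$. For $0\le k\le M$ put

$$h_k=\Big(\frac\theta{4\bar gQ}\Big)^k,\qquad\mathcal B_k=[1-\theta h_k,\,1+\theta h_k]^{\kappa+1}.$$

For $k\ge1$, let $A_k(d)$ be the diagonal matrix with entries $(1+h_k)^{m_j(d)}$. These matrices preserve $S$. Their entries have logarithms of absolute value at most $\theta h_{k-1}/4$. Hence the entries lie within $\theta h_{k-1}/2$ of one, and $A_k(d)\mathcal B_k\subset\mathcal B_{k-1}$.

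The polytope has probability vectors $\pi_1,\dots,\pi_M$ satisfying (4.1), together with vectors $y^k$ and $\varrho_k(d)$ in $\mathbb R^{\kappa+1}$. We impose $y^M=(1,\dots,1)$ and, for $1\le k\le M$,

$$\varrho_k(d)\in\pi_k(d)\,\mathcal B_k,\qquad y^k=\sum_d\varrho_k(d),\qquad y^{k-1}=\sum_dA_k(d)\varrho_k(d).$$

For fixed $Q$ this system has length polynomial in $|\Phi|$, and it implies $y^0\in\mathcal B_0$. If $\Phi$ is satisfiable, point masses $\pi_k$ give a feasible point with $S(y^0)=0$.

We claim that every feasible point satisfies

$$S(y^{k-1})-S(y^k)\ge\frac{h_k^2}{256}\Big(1-\max_d\pi_k(d)\Big).\tag{4.11}$$

Fix $k$ and $j$, let $d\sim\pi_k$, and put $\lambda=\ln(1+h_k)\ge h_k/2$. Consider the random variables

$$Z_j=\lambda\,m_j(d),\qquad W=\frac{\varrho_k(d)_j}{\pi_k(d)\,y_j^k}.$$

Then $\mathbb EW=1$, $W\ge1/2$, $|Z_j|\le1/4$, and $y_j^{k-1}/y_j^k=\mathbb E[We^{Z_j}]$. Any two values of $W$ differ by at most $3\theta h_k\le6\theta\lambda$.

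Let a tilde denote moments under the law reweighted by $W$. We use $e^u\ge1+u+u^2/4$ for $|u|\le1/2$, and $\ln(1+u)\ge u/2$ for $0\le u\le1$. These give

$$\ln\frac{y_j^{k-1}}{y_j^k}\ge\widetilde{\mathbb E}Z_j+\frac18\widetilde{\operatorname{Var}}Z_j\ge\mathbb EZ_j+\operatorname{Cov}(W,Z_j)+\frac1{16}\operatorname{Var}Z_j .$$

Let primes denote an independent copy. Since $Z_j$ takes values in $\lambda\mathbb Z$,

$$|\operatorname{Cov}(W,Z_j)|\le3\theta\lambda\,\mathbb E|Z_j-Z_j'|\le3\theta\,\mathbb E(Z_j-Z_j')^2\le\frac1{32}\operatorname{Var}Z_j .$$

Multiply by $g_j$ and sum over $j$. The means cancel, and the injectivity of $m$ gives

$$S(y^{k-1})-S(y^k)\ge\frac1{32}\sum_j\operatorname{Var}Z_j\ge\frac{\lambda^2}{64}\Pr(d\ne d').$$

This proves (4.11), because $\Pr(d=d')\le\max_d\pi_k(d)$. Summing (4.11) over $k$ and applying Lemma 4.1, we obtain $S(y^0)\ge h_M^2/256$ at every feasible point if $\Phi$ is unsatisfiable.

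We now pass to the prescribed exponents. If $0\notin\mathcal J$, take the coordinates of $y^0$ as the factors indexed by $\mathcal J$, and let the other factors equal one. If $0\in\mathcal J$, apply the Charnes–Cooper substitution that divides by $y_0^0$. On the resulting polytope, take the affine functions $y_j^0/y_0^0$, $1\le j\le\kappa$, as the factors with positive exponents, and take $1/y_0^0$ for every other factor. In both cases $\ln f$ is a fixed positive multiple of $S(y^0)$, and all ranges are at most $r$.

Taking $\epsilon$ to be a small constant multiple of $h_M^2$ thus decides $\Phi$. The time required is

$$h_M^{-2c}\,|\Phi|^{O(1)}\le2^{\frac{2c}\kappa\left(1+\frac{\log_2(4\bar g/\theta)}{\log_2Q}\right)\nu}|\Phi|^{O(1)}.$$

Since $Q$ can be arbitrarily large, $\omega\le2c/\kappa$. □

## 5 Conclusion

Under SETH, we have located the cost of solving (MP) with bounded ranges in two regimes. For fixed exponents, the optimal power of $1/\epsilon$ is exactly $\kappa/2$. For fixed accuracy and positive exponents summing to one, the optimal base of the exponential dependence on $p$ is determined within a factor $e$. Under ETH, this base exceeds one precisely when more accuracy is demanded than one chord provides.

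Two limitations remain. We have not closed the gap between $\underline R$ and $R$, which arises because our code must tolerate distortion concentrated on a few blocks. Also, the hard instances of Theorem 4.5 have exponentially many variables, although with an arbitrarily small rate. That theorem therefore does not determine the base for instances of length polynomial in $p$.
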